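# Tight Approximability of k-median in ℓ_p-metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardness results for clustering in $\ell_p$-metrics come from embedding a covering problem so that uncovered points are $\gamma$ times farther from the centers than covered points. For $k$-median this method leads to the factor $1+(\gamma-1)/e$. The known embeddings reach $\gamma=3$, the value for general metrics, only in $\ell_1$ and $\ell_\infty$. We show that the loss for the other exponents is inherent, and we determine it exactly on an interval of exponents.

For $k$-median with candidate centers, in arbitrary dimension, we give randomized polynomial-time algorithms with the following ratios.

1. The ratio $1+(3^{1/p}-1)/e+\varepsilon$ for all $1<p\le p_0$, where $p_0>1$ is an absolute constant. This matches the hardness implied by the Johnson Coverage Hypothesis.
2. The ratio $1+2/e-c\cdot\min\{1/p,\,1-1/p\}$ for all $1<p<\infty$, where $c>0$ is an absolute constant. Under the same hypothesis this is optimal up to the value of $c$.

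For $p\ne2$, the best previous ratio was $1+2/e+\varepsilon$, the ratio for general metrics. The main new tool is a rounding rule that exploits the geometry of three-step random walks on the fractional solution without any loss.

## 1 Introduction

In the discrete $k$-median problem we are given clients $\mathcal P$ and candidate centers $\mathcal C$ in a metric space. We must open at most $k$ candidates so as to minimize the total distance from the clients to their nearest open centers.

In general metrics it is NP-hard to beat the factor $1+2/e$ [GK99]. In the hard instances a $1/e$ fraction of the clients stays uncovered and pays 3 instead of 1. After the $(2+\varepsilon)$-approximations of [CGL+25, BGH+26a], a matching $(1+2/e+\varepsilon)$-approximation was recently given in [Ope26].

Cohen-Addad and Karthik [CK19] asked how much the geometry of $\ell_p$ helps. They introduced the *gap number* of an incidence graph, which measures how much of the ratio $3:1$ survives an embedding into $\ell_p$. With Lee [CKL22], they proposed the *Johnson Coverage Hypothesis* (JCH), which supplies optimally hard covering instances inside the Boolean cube. These instances have gap $3^{1/p}$ in $\ell_p$, so JCH gives hardness $1+(3^{1/p}-1)/e$. It was not known whether such factors reflect the problem or only the embedding.

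**Previous Approaches.** Algorithms that use geometry in high dimensions have concentrated on the Euclidean case. Byrka et al. [BGH+26b] obtain the ratio $1.71955$ for Euclidean $k$-median, against a hardness of about $1.27$ under JCH. They use the fact that the centers serving a single client cannot all be antipodal.

In $\ell_p$ with $p\le2$, an argument of this kind shortens two of the three steps from an uncovered client to an open center. It gives the length $1+2^{1/p}$, which exceeds $3^{1/p}$. To close the difference one has to compare different clients.

### 1.1 Our Results

**Theorem 1.1.** *There is an absolute constant $p_0>1$ such that for all $1<p\le p_0$ and $\varepsilon>0$, discrete $k$-median in the $\ell_p$-metric has a randomized polynomial-time approximation algorithm with ratio*
$$1+\frac{3^{1/p}-1}{e}+\varepsilon .$$

**Theorem 1.2** (Special case of Theorem 6.1). *There is an absolute constant $c>0$ such that for all $1<p<\infty$, discrete $k$-median in the $\ell_p$-metric has a randomized polynomial-time approximation algorithm with ratio $1+2/e-c\min\{1/p,1-1/p\}$.*

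In both theorems the dimension is part of the input. Let $\mathrm{thr}(p)$ be the infimum of the ratios achievable in $\ell_p$ in randomized polynomial time.

**Corollary 1.3.** *Assume JCH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Then*
$$\mathrm{thr}(p)=1+\frac{3^{1/p}-1}{e}\qquad\text{for }1<p\le p_0,$$
*and $\mathrm{thr}(p)=1+2/e-\Theta(\min\{1/p,1-1/p\})$ for all $1<p<\infty$.*

To our knowledge, these are the first matching bounds for $k$-median in a high-dimensional $\ell_p$-metric with $p\notin\{1,\infty\}$. We do not optimize the constants. Our $p_0$ is very close to 1, and at $p=2$ the ratio of [BGH+26b] is better than that of Theorem 1.2. The algorithms are unconditional; only their optimality uses JCH.

| Metric | Previous ratio | This paper | Hardness under JCH |
|---|---|---|---|
| $1<p\le p_0$ | $1+\frac2e$ | $1+\frac{3^{1/p}-1}{e}$ | $1+\frac{3^{1/p}-1}{e}$ |
| $p_0<p<2$ | $1+\frac2e$ | $1+\frac2e-\Omega(p-1)$ | $1+\frac{3^{1/p}-1}{e}$ |
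| $2<p<\infty$ | $1+\frac2e$ | $1+\frac2e-\Omega(1/p)$ | $1+\frac2e-O(1/p)$ |

Table 1: Discrete $k$-median in $\ell_p$, with additive $\varepsilon$ terms omitted.

### 1.2 Proof Overview

#### 1.2.1 Warm up

Suppose that a fractional solution serves every client by many centers at distance 1. Independent rounding misses about a $1/e$ fraction of the clients. A missed client falls back along a path of the form client, center, client, center.

One such path can have endpoints at distance 3. However, for a path drawn from a stationary reversible walk, the $p$-th moment of this distance is at most 3 when $p\le2$. This is the Markov type inequality of Ball [Bal92], and it suggests the fallback distance $3^{1/p}$.

There are two obstacles. A rounding algorithm does not produce stationary paths. Moreover, the stationary average includes backtracking paths, which are short but useless to a missed client.

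#### 1.2.2 Rounding with Scores

We use iterative rounding [BGH+26a], with the tapered deletion rule and tangent potential of [Ope26], in the form given by Hajiaghayi, Mahdian and Mirrokni [HMM26]. There, opening a center $h$ deletes a fraction of a nearby center $i$, and the fraction depends on $d(i,h)$.

We replace $d(i,h)$ by a *score*: a clipped average of what the current clients of $i$ would pay to move to $h$. Each client is analyzed as if the scores were its own distances, and the discrepancies cancel in the sum over clients. The analysis compares the scores actually paid with the scores of the client's own centers. The sum of the latter is a stationary three-step average, whatever paths the algorithm uses.

#### 1.2.3 Absorbing the Errors

Backtracking and unequal distances still cause errors. Each error is $O(p-1)$ times a quantity that measures how far a client is from the situation in the warm up. We prove a variant of the comparison inequality of [Ope26] whose slack is *linear* in these same quantities. For $p$ near 1 the slack absorbs the errors completely. To obtain this slack we add a second potential, which keeps earning after one of the client's own centers has opened.

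### 1.3 Organization of the Paper

Section 2 collects notation and two cited tools. Sections 3 and 4 prove the geometric inequality and the comparison inequality. Section 5 describes and analyzes the rounding. Section 6 proves the main results, and Section 7 lists open problems.

## 2 Preliminaries

**Notations.** We write $j$ for clients, $i,t,h$ for candidate centers, $d$ for the metric, and $x_+=\max\{x,0\}$. Given fractional openings $z\in[0,1]^{\mathcal C}$, each client is assigned to its nearest unit of opening. The standard LP finds $z$ of total at most $k$ for which this assignment costs at most $\mathrm{OPT}$.

We describe the algorithm with exact real arithmetic, including powers and exponentials, and do not track rounding errors. It has at most $|\mathcal C|$ steps and Lipschitz potentials, and the thresholds in Section 6.2 need only be tested approximately. The two theorems below are applied after rounding distances up to multiples of a tiny unit, which preserves the triangle inequality.

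**Theorem 2.1** (Li and Svensson [LS16]). *Suppose a polynomial-time algorithm opens $k+O(1)$ centers at cost at most $\alpha\cdot\mathrm{OPT}$. Then for every $\varepsilon>0$ there is a polynomial-time $(\alpha+\varepsilon)$-approximation that opens at most $k$ centers. It calls the given algorithm only on instances obtained by deleting candidate centers.*

**Theorem 2.2** ([Ope26, Section 3]; see also [BGH+26b, Section 3]). *For every $\varepsilon>0$ there is an integer $\Delta$ with the following property. In expected polynomial time, any feasible fractional openings can be replaced by random feasible openings that are multiples of $1/\Delta$. The total opening grows by at most 3, and the expected assignment cost of each client grows by a factor of at most $1+\varepsilon$.*

We merge co-located centers and cap their opening at 1, so distinct centers are at positive distance.

### 2.1 Three Auxiliary Functions

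For $v\in[0,1]$ define
$$f(v)=\int_0^1(1-e^{-\tau v})\,d\tau,\qquad P(v)=f'(v),\qquad J(v)=2f(v)-2vP(v).$$
The function $f$ is increasing and concave, with $f(0)=0$ and $f(1)=1/e$. Also $0.26<P\le1/2$.

**Fact 2.3.** *Let $Q(v)=2+\frac43v+\frac7{18}v^2$. Then $(1+v)f+vP=v$, $\ 1/P\ge Q$, and*
$$0\le J\le\min\{(1-2P)v,\ \ 1-(2+v)P,\ \ 0.8Pv^2\}.$$

*Proof.* The identity follows from $f=1-(1-e^{-v})/v$ and $v^2e^vP=e^v-1-v$.

The bound $Q(v)(e^v-1-v)\le v^2e^v$ holds coefficientwise. There is equality in degrees 2 and 3, and $2+\frac43n+\frac7{18}n(n-1)\le n(n-1)$ for $n\ge4$.

Concavity gives $J\ge0$ and $f\le v/2$, hence the first upper bound on $J$. The identity gives $J=\frac{2v}{1+v}(1-(2+v)P)$, hence the second. Finally,
$$ve^v(0.8Pv^2-J)=\sum_{n\ge3}(4-1.2n)\frac{v^n}{n!}.$$
After division by $v^3$ this is decreasing in $v$, and at $v=1$ it equals $2.8e-7.6>0$. □

## 3 A Three-Step Inequality in ℓ_p

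We need a pointwise form of Markov type in which the correction terms carry a factor $p-1$.

**Lemma 3.1.** *Let $1<p<2$ and $\theta=p-1$. There is an odd map $\psi$ from $\mathbb R^n$ to a Hilbert space such that $\|\psi(x)\|^2=\|x\|_p^p$ and*
$$\|x_1+x_2+x_3\|_p^p\le\sum_{l}\|x_l\|_p^p+2\theta\sum_{l<l'}\langle\psi(x_l),\psi(x_{l'})\rangle .$$

*Proof.* By summing over coordinates, it suffices to treat $n=1$. For $s>0$ consider the Huber function $H_s(x)=\min_b\,(b^2+2s|x-b|)$. The minimizer is $[x]_s$, the truncation of $x$ to $[-s,s]$. Taking $b=\sum_l[x_l]_s$ gives
$$H_s(x_1+x_2+x_3)\le\sum_lH_s(x_l)+2\sum_{l<l'}[x_l]_s[x_{l'}]_s .$$
Let $d\pi=\frac{p(2-p)}2s^{p-3}\,ds$ on $(0,\infty)$. Direct integration gives $\int[x]_s^2\,d\pi=|x|^p=\theta\int H_s(x)\,d\pi$. Let $\psi(x)\in L_2(\pi)$ be the function $s\mapsto[x]_s$, and integrate the inequality. □

## 4 A Comparison Inequality with Linear Slack

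Fix $v\in[0,1]$, $y\in(0,1]$ and $a\in[1,2]$. Write $P=P(v)$ and $J=J(v)$. For $q,s\in[0,1]$ and $x,x'\ge0$ define
$$A=\frac{2P(y-v)^2}{y},\qquad g(q)=\frac{(1-P)q}{1-Pq},\qquad\chi(q)=\frac{1-q}{2-q},$$
$$F_s(x,x',q)=q\big(Jx+(2-s)Py(1+x)\big)-(1-sP)\,g(q)\,(x+x'),$$
$$G(x,x',q)=\begin{cases}\chi(q)\,(x'-x)_+&\text{if }x'\le a+0.1,\\ (1-q)(x'-ax)_+&\text{otherwise.}\end{cases}$$

**Lemma 4.1.** *There is an absolute constant $c_0>0$ for which the following holds. Let $i,t$ be independent samples from one finite distribution. Let $D_i\ge0$ satisfy $\mathbb ED_i=1$, and let $q_{it},s_i\in[0,1]$ be arbitrary. Put $\rho=\mathbb Eq_{it}$ and $m=\mathbb E(1-D_i)_+$. Then*
$$\mathbb E\big[F_{s_i}(D_i,D_t,q_{it})-G(D_i,D_t,q_{it})\big]\le A-c_0(\rho+m).$$

*Proof.* Since $F_s$ increases with $y$ and $A\ge0$, we may assume $y\ge v$. Put
$$\tilde F_s=F_s-A(3+x)/4,\qquad w(x)=(1-x)_+,\qquad\lambda_s=0.6-0.15s .$$
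We show that for a small absolute constant $c>0$,
$$\tilde F_s-G+cq+c\,(x'-x)_+\mathbf 1[x\le1]\ \le\ \tfrac38\big(w(x')-w(x)\big)+\lambda_s\,w(x)(1-x').\tag{1}$$
This suffices. At $(x,x')=(D_i,D_t)$ the right side has mean zero, and $(3+x)/4$ has mean one. By Jensen's inequality, $(x'-x)_+\mathbf 1[x\le1]$ has mean at least $m$.

Both sides of (1) are affine in $s$, so let $s\in\{0,1\}$. Since $J\le(1-2P)y$, we have
$$\tilde F_1\le(1-P)\tilde F_0,\tag{2}$$
and the same inequality holds between the coefficients of $x$. Put $r=q/(2-q)=1-2\chi$. From $P\le1/2$ we get
$$q\ge g\ge q-2Pq\chi\ge r,\qquad g+\chi\ge\frac1{2-q},\qquad(1-P)g+\chi\ge\frac12.\tag{3}$$

**Claim 4.2.** *Let $B=P(1+y)-3A/4$. For an absolute constant $c'>0$:*

*(a) $B\le0.6-c'$ and $qB-g-\chi\le-\frac38-c'$.*

*(b) $\tilde F_0(1,0,q)\le\frac38-c'$.*

*(c) $\tilde F_0(1,1,q)\le-0.6qr-c'q$.*

*(d) The coefficient of $x$ in $\tilde F_0$ is at most zero.*

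We postpone the claim and deduce (1), starting with $x\le1$. For fixed $x$, both sides are affine in $x'$ on $[0,x]$ and on $[x,1]$. For $x'=0$, and for each fixed $x'\ge1$, both sides are affine in $x\in[0,1]$. So four cases suffice.

- **The diagonal $x'=x$.** Write $w=1-x$. We have $\tilde F_0(0,0,q)\le qB$, so (a) and (c) give
$$\tilde F_0\le0.6\big(qw-qr(1-w)\big)-c'q\le0.6w^2-c'q .$$
Here we used $w^2-qw+qr(1-w)=w^2-2rw+qr\ge(w-r)^2$. For $s=1$, use (2) and $0.6(1-P)<0.45$.

- **$x=1$ and $x'=0$.** Use (b) and (2).

- **$x=1$ and $x'\ge1$.** Here $G\ge\chi\cdot(x'-1)/11$. By (c), (2) and (3), $\tilde F_s-G\le-c'q/2-(x'-1)/22$.

- **$x=0$ and $x'\ge1$.** Here $G\ge\chi x'$. At $x'=1$, both values of $s$ give $\tilde F_s-\chi\le qB-g-\chi$, so (a) applies.

  For $s=1$, the function $\tilde F_1-\chi x'$ has slope at most $-1/2<-\lambda_1$ in $x'$, which finishes that case.

  For $s=0$, the affine function $\tilde F_0-\chi x'$ at $x'=2.1$ is at most
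$$0.6q-1.05\left(1+\tfrac q2+\tfrac{q^2}4\right)\le-1.04<-\tfrac38-0.6\cdot1.1 .$$
  This covers $1\le x'\le2.1$. Beyond $2.1$ we have $G=(1-q)x'$, and the slope is $-(g+1-q)\le-3/4<-\lambda_0$.

Finally let $x>1$. By (d) and (2), $\tilde F_s(x,x',q)\le\tilde F_s(1,x',q)$. By (b), (c) and (2), the latter is at most $\frac38w(x')-cq$. This proves (1). □

*Proof of Claim 4.2.* We use $P\le1/Q$ throughout. Each comparison of quadratics below follows from a negative discriminant, unless a range of $v$ is stated.

(a) We have $B=P\big(1+3v-\frac y2-\frac{3v^2}{2y}\big)$. Hence $B\le P(1+1.27v)$ always, and $B\le P(0.5+3v-1.5v^2)$ when $v\ge0.58$. Moreover,
$$1+1.27v<0.6Q\ \ (0\le v\le0.58),\qquad0.5+3v-1.5v^2<0.6Q,\qquad1.4+1.27v<0.76Q .$$
Thus $B\le0.6-c'$ and $B+0.4P\le0.76$.

By (3), it remains to bound $(1-B)q+\chi(1-2Pq)-\frac38$ below by a positive constant. This expression is affine and nonincreasing in $(B,P)$. It therefore suffices to check $(B,P)=(0.6,0.4)$ and $(0.56,0.5)$. Multiplied by $2-q$, the two expressions are $0.25-0.625q+0.4q^2$ and $0.25-0.745q+0.56q^2$, and both are positive.

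(b) Put $N=2+4v-1.2v^2$. Then $J+4Py-A\le P(0.8v^2+2y+4v-2v^2/y)\le PN$. Hence
$$\tilde F_0(1,0,q)\le qPN-g\le\Big(\sqrt N-\sqrt{1/P-1}\Big)_+^2,$$
where the last step is the AM–GM inequality in the variable $1-Pq$. For $v\in[0,1]$ we have $Q-1\ge(1+0.64v)^2$. Also $N<(1.61+0.64v)^2$. So the bound is at most $0.61^2<3/8$.

(c) Put $\eta=y-v\le1-v$. Then $A\ge2P\eta^2$ and $4q\eta-2\eta^2\le4qv(1-v)+2q^2(1-v)^2$. With (3), this gives
$$\tilde F_0(1,1,q)+0.6qr\le q\Big[P\big(8v-3.2v^2+2q(1-v)^2\big)-1.4+(4P-1.2)\chi\Big].$$
Now $0\le\chi-\frac{1-q}2\le0.086$ and $4P-1.2\le1.6P$. So the bracket is at most
$$(1-q)\big[P(2.14+8v-3.2v^2)-2\big]+q\big[P(2.14+4v-1.2v^2)-1.4\big].$$
This is at most $-c'$, because $2.14+8v-3.2v^2<2Q$ and $2.14+4v-1.2v^2<1.4Q$.

(d) By (3), $g\ge(1-P)q+Pq^2/2$. By Fact 2.3, $J+2Pv\le1-P-P\eta$. Therefore
$$q(J+2Py)-g\le Pq\eta-Pq^2/2\le P\eta^2/2\le A/4 .\qquad\square$$

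## 5 Iterative Rounding with Scores

Fix parameters $0<\kappa\le0.01$, $\gamma\in[3-\kappa,3]$ and $\varepsilon'\in(0,1)$. Put $\beta=\gamma-1$ and $M=1+2/\varepsilon'$.

### 5.1 The Algorithm

The state contains a set $S$ of open centers, openings $z_i\in(0,1]$ of the remaining centers, and a number $v\in[0,1]$. Centers whose opening reaches zero are discarded. Put $Z=\sum_iz_i$.

Each client $j$ has a partial assignment $0\le u_{ji}\le z_i$ and a backup distance $b_j$. It is either *active* or *passive*. Put
$$y_j=\sum_iu_{ji},\qquad V_j=\sum_iu_{ji}\,d(j,i),\qquad u_j(\tau)=\sum_{i:\,d(j,i)\le\tau}u_{ji},$$
and $a_j=1+\beta\big(f(v)+P(v)(y_j-v)\big)$. The potential of $j$ is
$$\phi_j=a_jV_j+(1-y_j)b_j\ \ \text{(active)},\qquad\phi_j=\int_0^{b_j}\frac{d\tau}{1+u_j(\tau)}\ \ \text{(passive)}.$$
Concavity of $f$ gives $1+\beta y_j/e\le a_j\le2$.

Initially $S=\emptyset$, $v=1$, and $z$ is the result of applying Theorem 2.2 to the LP optimum. Every client is active, and $u_j$ is its nearest-unit assignment. We set $b_j=6r_j$, where $r_j\le\Delta V_j$ is the largest distance in that assignment.

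While $Z\ge1$, we perform the following step.

1. Reset $v$ to the mean of $y_j$ over the active clients, with weights $V_j$. If all weights vanish, keep $v$. Put $P=P(v)$ and $\hat P=P/(1-\kappa)$.

2. Choose *scores* $\sigma_i(h)$ with $(1-\kappa)d(i,h)\le\sigma_i(h)\le(1+\kappa)d(i,h)$. Choose radii $R_i>0$ so that
$$q_{ih}=\min\Big\{1,\ \frac{(1-\sigma_i(h)/R_i)_+}{\hat P}\Big\}\quad\text{satisfies}\quad\sum_hz_hq_{ih}=1 .$$
Such radii exist by continuity, and $q_{ii}=1$.

3. Put $\ell_h=\sum_{i\ne h}z_iq_{ih}$, $\ n_h=\max\{1,\lfloor\ell_h/M\rfloor\}$ and $\xi_h=1-z_h-\ell_h/n_h$. Draw $h$ with probability proportional to $z_hn_h(1+\varepsilon'\mathbf 1[\xi_h<0])$.

4. Multiply all $z_i$ and $u_{ji}$ by $1-q_{ih}/n_h$. Open $h$, set $z_h=u_{jh}=0$, and replace each $b_j$ by $\min\{b_j,d(j,h)\}$.

5. Each active client takes the option of least potential among the following three. It may *keep* its assignment. It may *prune* it, setting $u_{ji}=0$ whenever $a_jd(j,i)\ge b_j$, with $a_j$ as it was before item 4. Or it may become passive for good.

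When $Z<1$, we open at most one more center, choosing $i$ with probability $z_i$.

Let $\phi_j$ be the potential after item 1, and let $\phi_j^h$ be the potential after item 5 when $h$ is drawn. Define
$$\mathrm{drift}(j)=\sum_hz_hn_h(\phi_j^h-\phi_j).$$

### 5.2 From Drift to Approximation

The splitting and biasing in item 3, and the exponential estimate below, follow [BGH+26b].

**Theorem 5.1.** *Fix a normed space. Suppose that on all its instances, scores and radii can be chosen in polynomial time so that $\sum_j\mathrm{drift}(j)\le0$ at every step. Then for every $\varepsilon>0$, discrete $k$-median in that space has a randomized polynomial-time $(1+\beta/e+\varepsilon)$-approximation.*

*Proof.* Each step opens a new center, so there are at most $|\mathcal C|$ steps.

**Backups.** The initial support of client $j$ has opening at least 1. So there is a first step in which the drawn center $h$ has $q_{ih}>0$ for some $i$ in this support.

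If $q_{it}=1$ for all $t$ in the support, then $h$ lies in the support, because $\sum_tz_tq_{it}=1$. Otherwise $R_i(1-\hat P)\le2(1+\kappa)r_j$, and so $d(i,h)\le R_i/(1-\kappa)\le5r_j$. In both cases $d(j,h)\le6r_j$.

Hence, when the loop ends, $j$ has an open center within distance $b_j$. After the final opening, its expected cost is at most $\int_0^{b_j}(1-u_j(\tau))\,d\tau$. This is at most $\phi_j$ for both active and passive clients.

**Cost.** Let $V^0$ be the initial assignment cost. Initially $\sum_j\phi_j=(1+\beta/e)V^0$. Item 1 does not increase this sum, since a tangent of $f$ evaluated at the mean is smallest when it touches $f$ there.

Since the total drift is at most zero, the expected increase of $\sum_j\phi_j$ in a step is at most $\varepsilon'\,\mathbb E\sum_j(\phi_j^h-\phi_j)_+$. An increase of $\phi_j$ is at most $b_j$ times the assignment mass that $j$ loses in item 4. Over the whole run, these increases therefore sum to at most $6r_j$. So the expected final cost is at most $(1+\beta/e+6\varepsilon'\Delta)V^0$. We take $\varepsilon'=\varepsilon/(6\Delta)$.

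**Number of centers.** Drawing $h$ changes $T=|S|+Z$ by $\xi_h\in[-2M,1]$. Put $W=\sum_hz_hn_h(-\xi_h)_+$. We have $\sum_hz_h\ell_h=\sum_iz_i(1-z_i)$, and $n_h>1$ implies $\xi_h\le1-M$. Therefore
$$\sum_hz_hn_h\xi_h=\sum_hz_h(n_h-1)(1-z_h)\le\frac W{M-1}=\frac{\varepsilon'W}2 .$$
With the weights of item 3, the weighted sum of $\xi_h$ is thus at most $-\varepsilon'W/2$, and that of $\xi_h^2$ is at most $8MW$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\varepsilon'T/(16M))$ is a supermartingale.

By Markov's inequality, with probability $\Omega(\varepsilon)$ we open $k+O_\varepsilon(1)$ centers at cost at most $(1+\beta/e+O(\varepsilon))\mathrm{OPT}$. Repeat independently, apply Theorem 2.1, and rescale $\varepsilon$. □

### 5.3 The Drift of One Client

Fix a client, drop the index $j$, and write $d_i=d(j,i)$.

**Lemma 5.2.** *If the client is passive, or active with $V=0$, then its drift is at most zero.*

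*Proof.* For a passive client, fix a level $\tau<b$ and put $U=u(\tau)$. Centers with $d_h\le\tau$ remove this level from the integral, and their total weight is at least $U$. They contribute at most $-U/(1+U)$. Any other center that removes mass $x$ from the level raises the integrand by at most $x/(1+U)$. The weighted sum of these masses is at most $U$.

Now let the client be active with $V=0$. The case $y=0$ is trivial. Otherwise $u$ is supported on one center $i$ with $d_i=0$. Drawing $i$ contributes at most $-y(1-y)b$. The other centers contribute at most $y(1-z_i)b\le y(1-y)b$. □

Now let the client be active with $V>0$. Put $\mu=V/y$ and $D_i=d_i/\mu$. Let $i,t$ be independent samples from the distribution $u/y$. Then $\mathbb ED_i=1$, and we define $\rho$ and $m$ as in Lemma 4.1.

**Definition 5.3** (Certificate). *A certificate for the client consists of numbers $\alpha_i$, $\Lambda_i>0$, $L_{it}$ and $\zeta_{ih}$, for $i,t$ in the support of $u$ and $h$ with $q_{ih}>0$, such that*

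*(i) $d_h/\mu\le\alpha_i+\Lambda_i\sigma_i(h)+\zeta_{ih}$ and $\Lambda_i\sigma_i(t)\le L_{it}$;*

*(ii) $|\alpha_i-D_i|\le\kappa D_i$, $\ |\zeta_{ih}|\le50\kappa$, and $(1-\kappa)(D_i+D_t)\le L_{it}\le(1+3\kappa)(D_i+D_t)$.*

*We write $\bar\zeta_i=\sum_hz_hq_{ih}\zeta_{ih}$ and $\nu=\Pr_i[\Lambda_iR_i\le1/4]$.*

**Lemma 5.4.** *Put $K=f(v)+(2+v)P-1$. There are absolute constants $c_1,\kappa_0>0$ such that, for $\kappa\le\kappa_0$ and every certificate,*
$$\mathrm{drift}(j)\le-\beta K(y-v)V+yV\Big(\mathbb E[\alpha_i+L_{it}+\bar\zeta_i]-\gamma-c_1(\rho+m+\nu)\Big).$$

By the choice of $v$, the terms $\beta K(y_j-v)V_j$ sum to zero over the active clients.

*Proof.* The bookkeeping adapts [HMM26, Lemma 3.3].

**The three options.** Put $b_h=\min\{b,d_h\}$, $Y_h=\sum_iu_iq_{ih}$ and $U_h=\sum_iu_id_iq_{ih}$. Suppose each $u_i$ is multiplied by $1-xq_{ih}$, where $x\in[0,1]$. The potentials after keeping, pruning and becoming passive are at most, respectively,
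$$\phi+x(Y_hb_h-aU_h-\beta PY_hV)+x^2\beta PY_hU_h,$$
$$b_h-\sum_iu_i(1-xq_{ih})(b_h-ad_i)_+,\qquad\int_0^{b_h}\frac{d\tau}{1+\sum_{d_i\le\tau}u_i(1-xq_{ih})}.$$
Deleting what is left of $u_h$ cannot increase a potential, since $d_h\ge b_h$.

All three bounds are convex in $x$. At $x=0$ the first two are at most $\phi$. The third is then at most $(b_h+y\mu)/(1+y)$, which is at most $\phi$ if $b_h/\mu\le a+(a-1)/y$. This condition holds whenever $D_h\le a+0.1$.

For any convex bound $C(x)$ with $C(0)\le\phi$, we have $n_h(C(1/n_h)-\phi)\le C(1)-\phi$. So we may evaluate the bounds at $x=1$ and weight $h$ by $z_h$.

Split this weight as $(z_h-u_h)+u_h$. For the first part, use the bound for keeping. For the second part, use the passive bound if $D_h\le a+0.1$, and the pruning bound otherwise. In either case the bound for the second part is at most
$$d_h-\mu\sum_iu_i\,G(D_i,D_h,q_{ih}).$$
In the passive case this is Jensen's inequality for $x\mapsto x/(1+x)$, using $y\le1$.

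**Summing over $h$.** Put $\rho_i=\mathbb E_tq_{it}$. The weights $(z_h-u_h)q_{ih}$ have total
$$1-y\rho_i=(1-y)+y(1-\rho_i).$$
Let $s_i$ and $\bar D_i$ be the averages of $q_{ih}$ and $D_h$ under these weights, or zero if the weights vanish. Then
$$\sum_h(z_h-u_h)q_{ih}b_h\le(1-y)b+y(1-\rho_i)\mu\bar D_i .$$
Also $2Y_hU_h\le\sum_iu_iq_{ih}^2(V+yd_i)$. The terms containing $b$ cancel, and we obtain
$$\mathrm{drift}(j)\le\big(1-(1+y)a-\beta Py\big)V+yV\cdot X,$$
$$X=\mathbb E_i\Big[\rho_i(aD_i+\beta Py)+(1-\rho_i)\bar D_i+\tfrac\beta2Ps_i(1-y\rho_i)(1+D_i)\Big]-\mathbb EG .$$
The identity $(1+v)f+vP=v$ gives
$$1-(1+y)a-\beta Py=-\gamma y-\beta K(y-v)-\tfrac\beta2\,yA.\tag{4}$$

**Using the certificate.** If $q_{ih}>0$, then $\sigma_i(h)\le R_i(1-\hat Pq_{ih})$. The averaging measure that defines $\bar D_i$, scaled by $1-\rho_i$, is dominated by the probability measure $z_hq_{ih}$. It falls short by mass $\rho_i$. Hence
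$$(1-\rho_i)\bar D_i\le(1-\rho_i)\big(\alpha_i+\Lambda_iR_i(1-\hat Ps_i)\big)+\bar\zeta_i+50\kappa\rho_i .$$

If $q_{it}<1$, then $R_i(1-\hat Pq_{it})\le\sigma_i(t)$. Let $\hat g$ be $g$ with $\hat P$ in place of $P$, so that $\hat g(q)=g(q)+O(\kappa q)$. Then
$$\Omega_{it}:=(1-\hat g(q_{it}))L_{it}-(1-q_{it})\Lambda_iR_i\ge0 .$$
Moreover, $\Omega_{it}\ge(1-q_{it})/5$ if $\Lambda_iR_i\le1/4$ and $D_i\ge1/2$. Thus
$$\mathbb E\Omega_{it}\ge\max\{0,\ (\nu-2m-\rho)/5\}.\tag{5}$$

Substitute these bounds into $X$. Using $a-1=\frac\beta2(J+2Py)$, condition (ii), and $\mathbb E[q_{it}(D_i+D_t)]\le2\rho+2m$, we get
$$\begin{aligned}X\le{}&\mathbb E[\alpha_i+L_{it}+\bar\zeta_i]+\mathbb E_i\Big[s_i\Big(\tfrac\beta2P(1+D_i)-\hat P\,\mathbb E_tL_{it}\Big)\Big]-\mathbb E\big[(1-\hat Ps_i)\Omega_{it}\big]\\
&+\mathbb E\Big[\tfrac\beta2q_{it}\big(JD_i+(2-s_i)Py(1+D_i)\big)-(1-Ps_i)g(q_{it})(D_i+D_t)-G\Big]+O(\kappa)(\rho+m).\end{aligned}$$
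The second term is at most zero, because $\hat P\,\mathbb E_tL_{it}\ge P(1+D_i)$. Since $\beta\le2$, the last expectation is at most $\frac\beta2\mathbb E[F_{s_i}-G]$. By Lemma 4.1, this is at most $\frac\beta2(A-c_0(\rho+m))$.

The term with $A$ cancels against (4). For small $\kappa_0$, the slack in $\rho+m$ absorbs the $O(\kappa)$ term. A small multiple of (5) then supplies the slack in $\nu$. □

## 6 Approximability of k-median in ℓ_p-metrics

### 6.1 Beating 1 + 2/e for Every Exponent

**Theorem 6.1.** *There is an absolute constant $c>0$ for which the following holds. Consider a normed space and $\delta\in(0,1]$ such that $\mathbb E\|U-U'\|\le2-\delta$ for all independent, identically distributed unit vectors $U,U'$. Then discrete $k$-median in this space has a randomized polynomial-time $(1+2/e-c\delta)$-approximation.*

*Proof.* Take $\kappa=\min\{0.01,\kappa_0,c_1/4\}$, $\gamma=3-\kappa\delta$ and $\sigma_i(h)=d(i,h)$. For a client $j$, let $U_i$ be the unit vector from $j$ towards $i$, chosen arbitrarily if $d_i=0$. Put $\alpha_i=D_i$, $\Lambda_i=1/\mu$, $\zeta_{ih}=0$ and
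$$L_{it}=D_i+D_t-\kappa\min\{D_i,D_t\}\big(2-\|U_i-U_t\|\big).$$
By the triangle inequality this is a certificate. It satisfies $\mathbb E[\alpha_i+L_{it}]\le3-\kappa\delta+4\kappa m$. By Lemmas 5.2 and 5.4 the total drift is at most zero, and Theorem 5.1 applies. □

*Proof of Theorem 1.2.* The operator taking a function $F(x)$ on a probability space to $F(x)-F(x')$ has norm at most $2$, $\sqrt2$ and $2$ on $L_1$, $L_2$ and $L_\infty$, respectively. Apply the Riesz–Thorin theorem in each coordinate. For unit vectors in $\ell_p$ this gives
$$\mathbb E\|U-U'\|_p\le2^{\max\{1/p,\,1-1/p\}}\le2-\min\{1/p,\,1-1/p\}.\qquad\square$$

### 6.2 The Exact Ratio for p near 1

*Proof of Theorem 1.1.* Put $\theta=p-1$, $\gamma=3^{1/p}$ and $\kappa=C\theta$. We first take the absolute constant $C$ large, and then take $\theta$ small. The constants hidden in $O(\cdot)$ are absolute and do not depend on $C$.

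**The scores.** Let $R_i^0$ be a radius that item 2 gives for the scores $d(i,h)$. Call a pair $(j,i)$ *good* if $j$ is active, $V_j>0$, $u_{ji}>0$, and
$$\mu_j/2\le d(j,i)\le2\mu_j,\qquad\mu_j/8\le R_i^0\le20\mu_j .$$
For a good pair put
$$\lambda_j=\frac1{p(\gamma\mu_j)^\theta},\qquad N_i=(R_i^0)^\theta,\qquad\omega_{ji}=u_{ji}y_j\lambda_j .$$
Then $\lambda_jN_i=1+O(\theta)$. For $h$ with $d(i,h)\le32R_i^0$, define
$$e_{ji}(h)=\max\Big\{\frac{d(j,h)^p-d(j,i)^p}{N_i},\ (1-\kappa)d(i,h)\Big\}.$$
By the mean value theorem, the first entry is at most $p\,48^\theta d(i,h)\le(1+\kappa)d(i,h)$.

Let $\sigma_i(h)$ be the average of $e_{ji}(h)$ over the good pairs $(j,i)$, with weights $\omega_{ji}$. If $i$ is in no good pair, or if $d(i,h)>32R_i^0$, put $\sigma_i(h)=d(i,h)$. These are valid scores. By continuity we may choose $R_i\in[(1-\kappa)R_i^0,(1+\kappa)R_i^0]$.

**The certificates.** Fix an active client $j$ with $V_j>0$. If $(j,i)$ is not good, put $\alpha_i=D_i$, $\Lambda_i=1/((1-\kappa)\mu_j)$ and $\zeta_{ih}=0$. If it is good, put
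$$\alpha_i=\frac{\gamma\theta}p+\frac{\gamma D_i^p}{3p},\qquad\Lambda_i=\frac{\lambda_jN_i}{\mu_j},\qquad\zeta_{ih}=\Lambda_i\big(e_{ji}(h)-\sigma_i(h)\big).$$
In the good case, $q_{ih}>0$ implies $d(i,h)\le1.03R_i^0\le21\mu_j$. So $\zeta_{ih}$ is defined, and $|\zeta_{ih}|\le50\kappa$. Also $\alpha_i=(1+O(\theta))D_i$.

For a pair that is not good, the first inequality of Definition 5.3(i) is the triangle inequality. For a good pair it follows from Young's inequality $x\le\theta\gamma\mu_j/p+\lambda_jx^p$ at $x=d(j,h)$, together with $\lambda_j\mu_j^\theta=\gamma/(3p)$.

Unless both $(j,i)$ and $(j,t)$ are good, put $L_{it}=(1+3\kappa)(D_i+D_t)$. This is at least $\Lambda_i\sigma_i(t)$.

Now suppose both pairs are good, so that $d(i,t)\le32R_i^0$. Write $\psi_{ji}=\psi(j-i)$. For any good pair $(j',i)$ we have $j'-t=(j'-i)-(j-i)+(j-t)$. Lemma 3.1 therefore gives
$$d(j',t)^p-d(j',i)^p\le d(j,i)^p+d(j,t)^p-2\theta\big(\langle\psi_{j'i},\psi_{ji}\rangle+\langle\psi_{ji},\psi_{jt}\rangle-\langle\psi_{j'i},\psi_{jt}\rangle\big).$$
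The lengths $d(j',i)$, $d(j,i)$ and $d(j,t)$ are within constant factors of $R_i^0$. So the right side equals $(1+O(\theta))N_i\,(d(j,i)+d(j,t))$. For large $C$ it is therefore also at least $N_i(1-\kappa)d(i,t)$, and hence it bounds $N_ie_{j'i}(t)$.

Let $\bar\psi_i$ be the average of $\psi_{j'i}$ with weights $\omega_{j'i}$, and put
$$\Gamma_{jit}=\langle\bar\psi_i,\psi_{ji}\rangle+\langle\psi_{ji},\psi_{jt}\rangle-\langle\bar\psi_i,\psi_{jt}\rangle .$$
Averaging over $j'$ shows that we may take
$$L_{it}=\frac\gamma{3p}(D_i^p+D_t^p)-\frac{2\theta\lambda_j}{\mu_j}\Gamma_{jit}=(1+O(\theta))(D_i+D_t).$$
This completes the certificate.

**The value of one certificate.** Let $\epsilon_j=\Pr_i[(j,i)\text{ is not good}]$. For $D\in[1/2,2]$ we have $\frac\gamma{3p}(D^p-1)=(1+O(\theta))(D-1)$. So when both pairs are good,
$$\alpha_i+L_{it}=\gamma+2(D_i-1)+(D_t-1)+O(\theta)\big(|D_i-1|+|D_t-1|\big)-\frac{2\theta\lambda_j}{\mu_j}\Gamma_{jit}.$$
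Otherwise the same formula holds without the last term, and with error $O(\kappa)(1+|D_i-1|+|D_t-1|)$. The linear terms have mean zero, and $y_jV_j=y_j^2\mu_j$. Hence
$$y_jV_j\big(\mathbb E[\alpha_i+L_{it}]-\gamma\big)\le O(\kappa)\,y_jV_j(m_j+\epsilon_j)-2\theta\lambda_j\sum_{i,t}u_{ji}u_{jt}\Gamma_{jit}.\tag{6}$$
Here and below, sums over $i$ and $t$ run over good pairs only.

**Summing over clients.** First, the discrepancies cancel, by the definition of the scores:
$$\sum_jy_jV_j\,\mathbb E\bar\zeta_i=\sum_iN_i\sum_hz_hq_{ih}\sum_j\omega_{ji}\big(e_{ji}(h)-\sigma_i(h)\big)=0.\tag{7}$$

Second, put $\Psi_j=\frac1{y_j}\sum_tu_{jt}\psi_{jt}$. Since $\sum_tu_{jt}=(1-\epsilon_j)y_j$, we have
$$\lambda_j\sum_{i,t}u_{ji}u_{jt}\Gamma_{jit}\ge\sum_i\omega_{ji}\big(\langle\bar\psi_i,\psi_{ji}\rangle+\langle\psi_{ji},\Psi_j\rangle-\langle\bar\psi_i,\Psi_j\rangle\big)-O(y_jV_j\epsilon_j).$$
For each $i$, $\ \sum_j\omega_{ji}\langle\bar\psi_i,\psi_{ji}\rangle=\sum_j\omega_{ji}\|\bar\psi_i\|^2$. For each $j$,
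$$\sum_i\omega_{ji}\langle\psi_{ji},\Psi_j\rangle=\lambda_jy_j^2\|\Psi_j\|^2\ge\sum_i\omega_{ji}\|\Psi_j\|^2 .$$
Since $\|\bar\psi_i\|^2+\|\Psi_j\|^2-\langle\bar\psi_i,\Psi_j\rangle\ge0$, it follows that
$$\sum_j\lambda_j\sum_{i,t}u_{ji}u_{jt}\Gamma_{jit}\ge-O(1)\sum_jy_jV_j\epsilon_j.\tag{8}$$

Third, we bound $\epsilon_j$ by considering the ways in which a pair can fail to be good.

- The event $D_i\notin[1/2,2]$ has probability at most $3m_j$.
- If $R_i^0<\mu_j/8$, then $\Lambda_iR_i\le1/4$. This has probability at most $\nu_j$.
- If $D_i\le2$ and $R_i^0>20\mu_j$, then $q_{it}=1$ for all $t$ with $D_t\le2$, so $\mathbb E_tq_{it}\ge1/2$. This has probability at most $2\rho_j$, where $\rho_j$ is the value of $\rho$ for client $j$.

Thus $\epsilon_j\le3(m_j+\nu_j+\rho_j)$.

Combining Lemmas 5.2 and 5.4 with (6), (7) and (8), we obtain
$$\sum_j\mathrm{drift}(j)\le\big(O(\kappa)-c_1\big)\sum_{j\text{ active},\,V_j>0}y_jV_j\,(\rho_j+m_j+\nu_j).$$
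This is at most zero once $\theta$ is below an absolute constant $p_0-1$. Theorem 5.1, with $\beta=3^{1/p}-1$, finishes the proof. □

### 6.3 Matching Hardness

JCH [CKL22] states that for every $\varepsilon>0$ there is a constant $r$ with the following property. Given $E\subseteq\binom{[n]}r$ and $k$, it is NP-hard to distinguish between two cases.

- **Completeness:** There are $k$ sets of size $r-1$ such that every member of $E$ contains one of them.
- **Soundness:** For any $k$ sets of size $r-1$, at least a $1/e-\varepsilon$ fraction of the members of $E$ contain none of them.

*Proof of Corollary 1.3.* The upper bounds are Theorems 1.1 and 1.2. For the lower bounds we use the reduction of [CK19, CKL22]. The clients are the members of $E$, and the candidate centers are all sets of size $r-1$. Suppose an embedding places incident pairs at distance 1 and all other client–center pairs at distance at least $\gamma$. Then we get hardness $1+(\gamma-1)/e-O(\varepsilon)$.

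Indicator vectors give $\gamma=3^{1/p}$. This matches Theorem 1.1, and it is $3-O(p-1)$.

For $p\ge2$, take $2r$-wise independent uniform signs $(\epsilon_x)_{x\in[n]}$ on a sample space of polynomial size. Map a set $T$ to the random variable $\sum_{x\in T}\epsilon_x$, viewed as an element of $L_p$. An incident pair differs by one sign. A non-incident pair differs by a sum of at least three independent signs, whose $p$-th absolute moment is at least $3^p/4$. So $\gamma\ge3\cdot4^{-1/p}=3-O(1/p)$. □

## 7 Open Problems

The first question is how far $p_0$ can be raised. Our proof pays for backtracking with a fixed amount of slack, and this is what confines it to exponents near 1. Is $1+(\sqrt3-1)/e$ the threshold for discrete Euclidean $k$-median?

For large $p$, Corollary 1.3 gives the order of $1+2/e-\mathrm{thr}(p)$, but not its exact value. Is the threshold again determined by the gap number of the Johnson graphs?

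Finally, our argument does not cover $k$-means. Squared distances need a different comparison inequality, and Lemma 3.1 controls only $p$-th moments. The natural guess for $p$ near 1 is $1+(9^{1/p}-1)/e$.

## References

[Bal92] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 2:137–172, 1992.

[BGH+26a] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

[BGH+26b] J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, and Z. Wang. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229, 2026.

[CGL+25] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, and O. Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. In *STOC*, 2025.

[CK19] V. Cohen-Addad and Karthik C. S. Inapproximability of clustering in $\ell_p$-metrics. In *FOCS*, 2019.

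[CKL22] V. Cohen-Addad, Karthik C. S., and E. Lee. Johnson Coverage Hypothesis: Inapproximability of $k$-means and $k$-median in $\ell_p$-metrics. In *SODA*, 2022. arXiv:2111.10912.

[GK99] S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. *J. Algorithms*, 31(1):228–248, 1999.

[HMM26] M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[LS16] S. Li and O. Svensson. Approximating $k$-median via pseudo-approximation. *SIAM J. Comput.*, 45(2):530–547, 2016.

[Ope26] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, September 2026.
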